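# UNDER A FUNCTION-GAP BOUND, THE QUERIED-GRADIENT WORST CASE OF NESTEROV'S FAST GRADIENT METHOD HAS EXPONENTS 3/2, 9/7 AND 1 IN DIMENSIONS ONE, TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma_N(d)$ be the worst-case ratio of $\min_{0\le k\le N}\|\nabla f(x_k)\|^2$ to $L(f(x_0)-f_\star)$ over $L$-smooth convex functions on $\mathbb R^d$ that have a minimiser. Here $x_0,\dots,x_N$ are the query points of Nesterov's fast gradient method with step $1/L$ and the standard momentum. We determine the decay exponent of $\Gamma_N(d)$ in every dimension. On the line $\Gamma_N$ has order $N^{-3/2}$. In the plane it lies between constant multiples of $N^{-9/7}$ and $N^{-9/7}(\log N)^{8/7}$. For every $d\ge3$ it has order $N^{-1}$. For this measure the method therefore beats gradient descent with step $1/L$ by a power of $N$ exactly when $d\le2$, and three dimensions are necessary and sufficient to exhibit its dimension-free worst case up to a constant. The planar upper bound rests on an adiabatic invariant for a discrete oscillator in a nonsmooth convex potential. When the initial distance is bounded instead, we show that the known rate $N^{-3}$ is already attained, up to a constant, on the line.

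## 1. Introduction

**The objects.** Let $\mathcal F_{0,L}(\mathbb R^d)$ consist of the convex functions that have an $L$-Lipschitz gradient and attain their minimum value $f_\star$. Nesterov's fast gradient method (FGM) [6] starts from $y_{-1}=x_0$, $t_0=1$ and sets

$$
y_k=x_k-\tfrac1L\nabla f(x_k),\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad x_{k+1}=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1}).
\tag{1}
$$

Our index on $y$ is one lower than in [1, 2]. If the method is stopped by a gradient test, its running time is governed by the smallest queried gradient. The two usual initial conditions lead to

$$
W_N(d):=\sup\frac{\min_{k\le N}\|\nabla f(x_k)\|^2}{L^2\|x_0-x_\star\|^2},\qquad
\Gamma_N(d):=\sup\frac{\min_{k\le N}\|\nabla f(x_k)\|^2}{L\,(f(x_0)-f_\star)}.
\tag{2}
$$

The suprema run over $f\in\mathcal F_{0,L}(\mathbb R^d)$, minimisers $x_\star$ and non-optimal $x_0$. Put $S_N:=\sum_{k\le N}t_k^2$, which has order $N^3$.

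**What the sources prove, and where they stop.** Kim and Fessler [3] proved $W_N(d)\le1/S_N$. Du [2] proved equality for $N\ge7$ and $d\ge N-4$. The paper [1] computes $W_2$, shows that one dimension attains it, and reports numerical optima of higher rank at $N=5,6,7$. It compares this with gradient descent on weakly convex functions under a function-gap bound, where the worst cases of [5] have dimension one, two or three.

These results leave open how much the dimension matters at large horizons. Performance estimation does not answer this directly, because fixing $d$ adds a nonconvex rank constraint to the semidefinite program [4]. For $\Gamma_N(d)$ an elementary energy argument gives the bound $2/(N+1)$. We know of no earlier bound of better order in any dimension, and of no matching lower bound.

**What this paper settles.** Under the function-gap condition the dimension changes the exponent.

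**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for the method (1) and every $N\ge2$,*

$$
\begin{aligned}
cN^{-3/2}&\le\Gamma_N(1)\le CN^{-3/2},\\
cN^{-9/7}&\le\Gamma_N(2)\le CN^{-9/7}(\log N)^{8/7},\\
cN^{-1}&\le\Gamma_N(d)\le 2/(N+1)\qquad(d\ge3).
\end{aligned}
$$

*In contrast, $cN^{-3}\le W_N(d)\le1/S_N$ for every $d\ge1$.*

This combines Theorems 3.1, 4.1 and 5.1 with the bound of [3]. It has three consequences.

- Let $M=L(f(x_0)-f_\star)/\varepsilon^2$ be large. The worst-case number of steps until FGM queries a gradient of norm at most $\varepsilon$ has order $M^{2/3}$ on the line, $M^{7/9}$ up to a logarithmic factor in the plane, and $M$ for $d\ge3$.
- For gradient descent with step $1/L$ the analogue of $\Gamma_N(d)$ is $2/(2N+1)$ in every dimension [7, Theorem 5.1 and Lemma 5.2]. So momentum gains a power of $N$ for $d\le2$ and at most a constant for $d\ge3$.
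- In the performance estimation problem for $\Gamma_N$, Gram matrices of rank one fall short of the optimum by a factor of order $N^{1/2}$, and those of rank two by $N^{2/7-o(1)}$. Rank three loses only a constant.

**Method.** With $t_k^2$ as the time variable, FGM becomes an implicit scheme for a particle without friction. In our hard instances the particle oscillates across a sharp valley without landing on its floor. We construct this oscillation backwards in time, and we feed it by letting slow motion along the valley strike oblique walls. The planar instance uses one wall, and the three-dimensional instance uses one on every time scale.

For the planar upper bound, we show that a long run with large gradients forces a long narrow valley. The action of the transverse oscillation can then grow only by spending a limited amount of convexity, while the steps of the scheme use it up.

## 2. Preliminaries

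**2.1. Scaling and conventions.** The ratios in (2) do not change when $f$ is replaced by $f(\theta x)/(L\theta^2)$ and $L$ by $1$. So we take $L=1$, write $g_k=\nabla f(x_k)$, and normalise the smallest gradient as convenient. Both measures are nonincreasing in $N$ and nondecreasing in $d$, so lower bounds need only be proved for large $N$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. We put $\operatorname{sgn}0=1$.

**2.2. Runs and interpolation data.** Let $\tau_k=t_k^2$ and $\tau_{-1}=0$. Then $\tau_k-\tau_{k-1}=t_k$, $(k+2)/2\le t_k\le k+1$ and $t_k\sim k/2$. Let $\beta_0=0$ and $\beta_k=(t_{k-1}-1)/t_k$. Thus $\beta_1=0$, $0\le\beta_k\le1$ and $\beta_k\ge1-4/(k+2)$. With $v_k=y_k-y_{k-1}$, the method reads

$$
v_k=\beta_kv_{k-1}-g_k .
\tag{3}
$$

With $z_{-1}=x_0$ and $z_k=y_{k-1}+t_kv_k$, this is equivalent to

$$
z_k=z_{k-1}-t_kg_k,\qquad \tau_ky_k=\tau_{k-1}y_{k-1}+t_kz_k .
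\tag{4}
$$

A *run* is any choice of points $y_{-1},\dots,y_N$ and vectors $g_0,\dots,g_N$ satisfying (3). Runs can be assembled coordinate by coordinate.

**Lemma 2.1.** (i) *For FGM on $f\in\mathcal F_{0,1}$, the numbers $F_k:=f(x_k)-f_\star-\frac12\|g_k\|^2$ are nonnegative, and*

$$
F_j\ge\ell_k(y_j)\quad(0\le j,k\le N),\qquad\text{where }\ \ell_k(y):=F_k+\langle g_k,y-y_k\rangle .
\tag{5}
$$

(ii) *Suppose a run satisfies $g_k\in\partial F(y_k)$ for $0\le k\le N$, where $F\ge0$ is convex and polyhedral. Then it is the run of FGM on some $f\in\mathcal F_{0,1}$ that has the same minimisers as $F$ and satisfies $f(x_0)-f_\star\le F(y_0)+\frac12\|g_0\|^2$.*

*Proof.* Every $f\in\mathcal F_{0,1}$ satisfies

$$
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2
$$

[4]. Taking $x=x_k=y_k+g_k$ and $x'\in\{x_\star,x_j\}$ gives (i).

For (ii) take $f(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$. This function is convex and $1$-smooth and has the same minimisers and minimum as $F$. If $g\in\partial F(y)$, then $\nabla f(y+g)=g$ and $f(y+g)=F(y)+\frac12\|g\|^2$ [12]. □

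**2.3. Two energy inequalities.**

**Lemma 2.2.** *Let $M=f(x_0)-f_\star$. Then $F_k\le M$ and $\|v_k\|\le\sqrt{2M}$ for all $k$, and $\sum_{k\le N}\|g_k\|^2\le2M$. Moreover, whenever $F_j\le F_n$,*

$$
\sum_{k\le n}\tau_k\|g_k\|^2+\|z_n-y_j\|^2\le\|x_0-y_j\|^2 .
\tag{6}
$$

*Proof.* By (3) and (5),

$$
F_k-F_{k-1}\le\langle g_k,v_k\rangle=\tfrac12\big(\beta_k^2\|v_{k-1}\|^2-\|v_k\|^2-\|g_k\|^2\big).
$$

Summing, with $F_0=M-\frac12\|g_0\|^2$, $v_0=-g_0$ and $\beta_1=0$, gives the first assertions. Next, by (4),

$$
\tfrac12\|z_{k-1}-y_j\|^2-\tfrac12\|z_k-y_j\|^2-\tfrac12\tau_k\|g_k\|^2=\langle g_k,\tau_{k-1}v_k+t_k(y_k-y_j)\rangle .
$$

The right side is at least $\tau_{k-1}(F_k-F_{k-1})+t_k(F_k-F_j)$. These lower bounds sum to $\tau_n(F_n-F_j)\ge0$. □

**2.4. Ramps and walls.** The hard functions use two simple ingredients.

*Ramps.* Let $u_0<\dots<u_N$ and $\delta_0\ge\dots\ge\delta_N\ge0$. Give $U$ slope $-\delta_0$ to the left of $u_0$, slope $-\delta_k$ on $[u_{k-1},u_k]$, and value $0$ to the right of $u_N$. Then $U\ge0$ is convex, $-\delta_k\in\partial U(u_k)$, and $U(u_0)=\sum_{k\ge1}\delta_k(u_k-u_{k-1})$.

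*Walls.* Suppose the two largest terms of $(\langle\mathbf n,y_k\rangle)_{0\le k\le N}$ occur at $k=m,m+1$, and let $\sigma$ be the smaller of them. For $\gamma\ge0$, the function $\gamma(\langle\mathbf n,y\rangle-\sigma)_+$ has subgradient $\gamma\mathbf n$ at $y_m$ and $y_{m+1}$. At every other $y_k$ it vanishes and has subgradient $0$.

## 3. Dimension one

**Theorem 3.1.** *For $N\ge1$ we have $cN^{-3/2}\le\Gamma_N(1)\le5/\sqrt{S_N}$ and $W_N(1)\ge cN^{-3}$.*

*Proof of the upper bound.* Normalise $\min_k|g_k|=1$, so that $M\ge1$. By symmetry assume $g_0\le-1$. By (5), $g_k(y_j-y_k)\le M$ for all $j,k$. Hence $y_N\ge y_0-M$, and $y_k\le y_0+M$ whenever $g_k\le-1$.

If some gradient is positive, let $k$ be the first such index. Then $y_k\le y_0+M+\sqrt{2M}$ and $y_N\le y_k+M$. In either case $|y_N-x_0|\le2M+2\sqrt{2M}\le5M$. Now (6) with $j=n=N$ gives $S_N\le25M^2$. □

For the lower bounds, denote the points of a scalar run by $w_k$ and its gradients by $b_k$. Its *state* is $(\xi_k,p_k)=(\tau_kw_k,z_k)$. Read backwards, step $k$ of (4) is

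$$
\xi_{k-1}=\xi_k-t_kp_k,\qquad p_{k-1}=p_k+t_kb_k .
$$

The step is *free* if $b_k=\operatorname{sgn}\xi_k$. The index $k$ is a *crossing* if $\operatorname{sgn}\xi_{k-1}\ne\operatorname{sgn}\xi_k$. At a crossing, $|\xi_{k-1}|$ and $|\xi_k|$ are at most $t_k|p_k|$. Put $h_k=|\xi_k|+p_k^2/2$.

**Lemma 3.2 (free motion).** *Let $0\le j<n$ and $h_n\le n^3$, and suppose the steps $j<k\le n$ are free. Then $h_k\lesssim n^3$ for $j\le k\le n$, and $h_k\gtrsim n^3$ for $j\le k\le n/2$. If $(i,k]\subset(j,n]$ contains no crossing, then $\tau_k-\tau_i\lesssim n^{3/2}$.*

*Proof.* A free step satisfies

$$
h_{k-1}-h_k=\tfrac12t_k^2+\big(|\xi_{k-1}|-b_k\xi_{k-1}\big).
$$

The bracket vanishes except at crossings, where it lies in $[0,2t_k|p_k|]$. The sign of $p_k$ alternates between consecutive crossings. So the sum of $|p_k|$ over all crossings is at most $|p_n|$ plus the total variation of $p$, hence at most $|p_n|+\tau_n$. Both energy bounds follow. If $(i,k]$ contains no crossing, then $\tau_k-\tau_i=|p_k-p_i|$. □

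A backward trajectory is a run only if it reaches $\xi_{-1}=0$. The next lemma arranges this.

**Lemma 3.3 (starting from rest).** *Let $n$ be large, put $Z=n^{3/2}$, and fix a state at index $n$ with $h_n\le n^3$. There are a scalar run ending in this state and a convex polyhedral $\Psi$ such that:*

- *$\Psi(w)\ge|w|$, with equality for $|w|\le cZ$;*
- *$b_k\in\partial\Psi(w_k)$ and $|b_k|\ge1$ for $0\le k\le n$;*
- *$|w_k|\lesssim Z$ for $-1\le k\le n$, and $\Psi(w_0)+b_0^2/2\lesssim Z$.*

*Proof.* First take free steps down to index $0$. By Lemma 3.2 there is $k_1$ with $\tau_{k_1}\asymp Z$ and $w_{k_1}\ge0$. After it, still at times $\tau\lesssim Z$, come two consecutive crossings between which $\xi<0$. The momentum changes sign between them. So at some such index $|p_k|\le t_{k+1}\lesssim\sqrt Z$, and then $h_k\gtrsim Z^2$ gives $w_k\le-cZ$.

Let $m$ minimise $w_k$ over $k_1\le k\le n$, and let $r$ be the maximum of $|w_k|$ over the same range. Since $|w_k|\lesssim Z^2/\tau_k$, we have $m>k_1$ and $\tau_m\asymp-w_m\asymp r\asymp Z$.

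Keep the states of index at least $m$, and hence also $w_{m-1}$. Change $b_m$ so that $p_{m-1}=-KZ$, where $K$ is a large constant. Then $b_m\le-1$. Continue backwards with free steps until an index $l\le m-1$ with $w_l\ge r$ is reached.

During these steps $-2KZ\le p_k\le-KZ/2$. The points increase as $k$ decreases, because $\tau_{k-1}(w_{k-1}-w_k)=t_k(w_k-p_k)>0$. Also $\xi_k\ge-CZ^2+\frac12KZ(\tau_{m-1}-\tau_k)$. For large $K$ the index $l$ therefore exists, and $\tau_l\ge\tau_m/4$.

For $k\le l$ use a constant gradient $b_k=\gamma$. The condition $\xi_{-1}=0$ is

$$
\gamma\cdot\tfrac12(\tau_l^2-S_l)=\xi_l-\tau_lp_l\asymp KZ^2 .
$$

So $\gamma\asymp K$, and we fix $K$ large enough that $\gamma\ge1$. By (3) the points $w_{-1},\dots,w_l$ decrease, starting from $w_{-1}=p_l+\gamma\tau_l\lesssim Z$. Finally let $\Psi(0)=0$, and give $\Psi$ the slopes $b_m,-1,1,\gamma$ with breakpoints $w_m,0,r$. □

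*Proof of the lower bounds in Theorem 3.1.* Apply Lemma 3.3 to the state $(0,0)$ at $n=N$, and then Lemma 2.1(ii). All gradients have modulus at least $1$. The function gap and the distance to the minimiser $0$ are both $O(N^{3/2})$. □

## 4. Dimension two

**Theorem 4.1.** *For $N\ge2$ we have $cN^{-9/7}\le\Gamma_N(2)\le CN^{-9/7}(\log N)^{8/7}$.*

**4.1. The transverse oscillator.** The upper bound will be reduced to the following scalar statement, which is proved in Appendix A.

**Proposition 4.2.** *Let $M$ be sufficiently large, $\Lambda=\log M$, and $k_1\le T\le M$. Let $i$ range over a finite set containing $k_1,\dots,T$. Let $|b_i|\ge1$, and let $q_i:\mathbb R\to[0,\infty)$ be continuous and piecewise affine with breakpoints among the $\tau_k$. Suppose $q_i''\le\nu$ for a single finite measure $\nu\ge0$. For $k_1\le k\le T$ put*

$$
G_k(\xi)=\max_i\big\{b_i\xi-|b_i|q_i(\tau_k)\big\},
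$$

*and assume $G_k(0)=0$ and $G_k(\xi)\ge|\xi|$. Let $(\xi_k,p_k)$ be a sequence such that $i=k$ attains the maximum in $G_k(\xi_k)$, and such that for $k_1<k\le T$*

$$
\xi_k=\xi_{k-1}+t_kp_k,\qquad p_k=p_{k-1}-t_kb_k+\phi_k,\qquad|\phi_k|\le\nu(\{\tau_{k-1}\}).
$$

*Write $h_k=G_k(\xi_k)+p_k^2/2$. If*

$$
\nu(\mathbb R)\lesssim M\Lambda,\qquad h_k\lesssim M\tau_k,\qquad h_{k_1}\lesssim M^2\Lambda^2,\qquad\tau_{k_1}\gtrsim M\Lambda^2,
$$

*then $\sum_{k_1<k\le T}t_k^2\lesssim M^2\Lambda^4$.*

**4.2. Proof of the upper bound.** Normalise $x_0=0$ and $\min_{k\le N}\|g_k\|=2$, and let $M=f(x_0)-f_\star$. Lemma 2.2 gives $N\le M$, so we may assume that $M$ is large. Put

$$
\Lambda=\log M,\qquad T=\Big\lfloor\frac{N^{3/2}}{1000\sqrt M}\Big\rfloor\le N,\qquad D=100\,T\sqrt M,\qquad\rho_k=\max_{j\le k}\|y_j\| .
$$

It suffices to prove

$$
S_T\lesssim M^2\Lambda^4 .
\tag{7}
$$

Indeed, (7) gives $N^{3/2}\lesssim M^{7/6}\Lambda^{4/3}$, that is, $M\Lambda^{8/7}\gtrsim N^{9/7}$. This yields the theorem when $M\le N^2$, and the case $M>N^2$ is trivial.

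Assume $T\ge1$. Lemma 2.2, with $j=n=k$ in (6), gives

$$
\rho_T\le\sum_{k\le T}\|v_k\|\le0.03D,\qquad\|z_k\|\le2\rho_k,\qquad S_k\le\rho_k^2 .
\tag{8}
$$

*Step 1: there is a long direction of descent.* Let $y^*$ be a point $y_k$ with least $F_k$ among $k\le T$, and let $y^{**}$ be one among $k\le N$. By (6), $\|y^{**}\|\ge2\sqrt{S_N}\ge N^{3/2}/2\ge5D$. Let $\hat y$ be the point of the segment $[y^*,y^{**}]$ at distance $D$ from $y^*$. Rotate the plane so that $\hat y-y^*=(D,0)$. Write $y_k=(u_k,w_k)$ and $g_k=(a_k,b_k)$, and let $Q_k$ be the first coordinate of $z_k$.

For any $y$ and any $n\le T$, summation by parts in (4) gives

$$
\sum_{k\le n}t_k\langle g_k,y_k-y\rangle=-\langle z_n,y_n-y\rangle+\sum_{k\le n}\langle z_{k-1},v_k\rangle\le2\rho_n(\|y\|+0.06D).
\tag{9}
$$

Now $Da_k=\langle g_k,y_k-y^*\rangle-\langle g_k,y_k-\hat y\rangle$. For $k\le T$ both inner products are nonnegative, by (5) and the choice of $y^*$ and $y^{**}$. Applying (9) to each,

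$$
\sum_{k\le n}t_k(a_k)_+\le\rho_n/5,\qquad\sum_{k\le n}t_k|a_k|\le3\rho_n .
\tag{10}
$$

*Step 2: the valley is narrow.* We have $\ell_k(0)=\ell_k(y_0)+\langle g_k,g_0\rangle\le3M$. So $\ell_k\le3M$ on the convex hull of $y_{-1},\dots,y_N$.

For $-1\le j\le T$, let $y$ and $r$ be the incentre and inradius of the triangle $y^*\hat yy_j$. Then $2r\le r\|g_k\|\le3M+\langle g_k,y_k-y\rangle$. Sum over $k\le T$ with weights $t_k$ and use (9). This gives $r\lesssim M+D^2/\tau_T\lesssim M$.

The triangle has a horizontal side of length $D$ and perimeter at most $3D$, so its height is at most $3r$. Since this applies also to $y_{-1}=0$, there is a constant $B$ such that $\hat y,y_0,\dots,y_T$ all lie in the strip $|w|\le BM$.

*Step 3: the run does not come back.* By (10), $Q_j\ge Q_i-\rho_n/5$ for $-1\le i\le j\le n$. By (4), $u_m$ is a convex combination of $Q_0,\dots,Q_m$, and $u_n$ is a convex combination of $u_m,Q_{m+1},\dots,Q_n$. Hence $u_m\ge-\rho_n/5$ and $u_n\ge u_m-\rho_n/5$ for $m\le n$.

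Let $k_0$ be the first index with $\rho_{k_0}\ge M\Lambda$. If there is none up to $T$, then (8) gives (7). Otherwise, choosing $m$ with $\|y_m\|=\rho_n$ and using Step 2, we obtain

$$
u_n\ge\rho_n/2\qquad(k_0\le n\le T).
$$

This gives a bound on slopes. Let $k_0\le k\le T$, and let $\ell$ be affine with gradient $(a,b)$ and $\ell(0),\ell(\hat y)\le3M$. Comparing values at $0$, $(u_k,w)$ and $\hat y$ shows that

$$
\ell(u_k,w)\ge-CM(1+|b|)\ \text{ for some }|w|\le CM\quad\Longrightarrow\quad|a|\lesssim(1+|b|)M/\rho_k .
\tag{11}
$$

For $\ell=\ell_k$ this gives $|a_k|\lesssim(1+|b_k|)/\Lambda$. As $\|g_k\|\ge2$, it follows that $|b_k|\ge1$ for $k_0\le k\le T$.

*Step 4: the floor of the valley.* Let $\Phi$ be the maximum of $\ell_{k_0},\dots,\ell_T$ and the two functions $\pm w-BM$. Denote all these pieces by $\ell_i$, with gradients $(a_i,b_i)$. Then $\Phi(y_k)=\ell_k(y_k)=F_k$ for $k_0\le k\le T$.

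Let $V(u)=\min_w\Phi(u,w)$, attained at $w=\omega(u)$. Since every $|b_i|\ge1$, we have $\Phi(u,w)\ge V(u)+|w-\omega(u)|$. Thus $V\pm\omega=\min_w(\Phi\pm w)$, and both functions are convex. Between the abscissae of $0$ and $\hat y$ they take values in $[-BM,(B+3)M]$. Their subgradients at $u_k$ are therefore $O(M/\rho_k)$.

For a sequence $(c_k)$ write $c_k'=(c_k-c_{k-1})/t_k$ and $c_k''=c_{k+1}'-c_k'$. Let $\varphi=V\pm\omega$, $\gamma_k\in\partial\varphi(u_k)$ and $c_k=\tau_k\varphi(u_k)$. Since $(\tau u)_k'=Q_k$, convexity gives

$$
c_k'\le\varphi(u_k)+\gamma_k(Q_k-u_k),\qquad c_{k+1}'\ge\varphi(u_k)+\gamma_k(Q_{k+1}-u_k).
$$

For $k\ge k_0$ we have $\rho_{k+1}\le2\rho_k$. Hence $|c_k'|\lesssim M$ and $c_k''\ge-C\sigma_k$, where $\sigma_k:=Mt_{k+1}|a_{k+1}|/\rho_k$.

Group the indices by the dyadic size of $\rho_k\le3M^{3/2}$. By (10), $\sum_k\sigma_k\lesssim M\Lambda$, and so $\sum_k|c_k''|\lesssim M\Lambda$. For $\tilde V_k=\tau_kV(u_k)$ and $\tilde\omega_k=\tau_k\omega(u_k)$ we conclude that

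$$
|\tilde V_k'|+|\tilde\omega_k'|\lesssim M\quad(k_0<k\le T),\qquad\sum_{k_0<k<T}\big(|\tilde V_k''|+|\tilde\omega_k''|+\sigma_k\big)\lesssim M\Lambda .
\tag{12}
$$

*Step 5: reduction to Proposition 4.2.* If $b$ keeps one sign on $[k_0,k]$, then $\sum_{k_0<j\le k}t_j\le4\rho_k\lesssim t_k\sqrt M$. This forces $k-k_0\lesssim\sqrt M$ and $\rho_k\lesssim M\Lambda$. So either (7) follows from (8), or there is a first sign change $k_1\in(k_0,T)$, with $\rho_{k_1}\lesssim M\Lambda$. In the second case $\tau_{k_1}\gtrsim M\Lambda^2$, because $M\Lambda\le\rho_{k_1}\lesssim t_{k_1}\sqrt M$.

Put $\xi_k=\tau_kw_k-\tilde\omega_k$ and $p_k=\xi_k'$. By (4), the required recursion holds with $\phi_k=-\tilde\omega_{k-1}''$. Also $|p_k|\lesssim\rho_k$. Choose a constant $B'$ with $|\xi_k|\le B'M\tau_k$, and set

$$
q_i(\tau_k)=\tau_k\min\Big\{\frac{V(u_k)-\ell_i(u_k,\omega(u_k))}{|b_i|},\ B'M\Big\}\qquad(k_1\le k\le T).
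$$

Interpolate affinely and extend by constants.

Without the truncation at $B'M$, the function $G_k(\xi)$ would equal $\tau_k[\Phi(u_k,\omega(u_k)+\xi/\tau_k)-V(u_k)]$. Truncation only raises pieces, and a truncated piece is nonpositive for $|\xi|\le B'M\tau_k$. Hence $G_k(0)=0$ and $G_k\ge|\xi|$, and $G_k(\xi_k)=\tau_k(F_k-V(u_k))$ is attained by $i=k$. In particular $h_k\lesssim M\tau_k$.

We next bound $q_i''$ at $\tau_k$. Where a minimum of two sequences is attained by one of them, its second difference is at most the second difference of that one. If the truncated entry attains the minimum, this gives $q_i''\le0$. Otherwise (11) gives $|a_i|/|b_i|\lesssim M/\rho_k$, and hence also $|\ell_i(0)|\lesssim|b_i|M$. The other entry is

$$
\big(\tilde V_k-a_i\tau_ku_k-b_i\tilde\omega_k-\ell_i(0)\tau_k\big)/|b_i| .
$$

Its second difference at $k$ is at most $|\tilde V_k''|+|\tilde\omega_k''|+C\sigma_k$, and its adjacent slopes are $O(M)$. The same comparison bounds the upward jump of $q_i'$ at $\tau_{k_1}$ and at $\tau_T$ by $CM$. So let $\nu$ have mass $|\tilde V_k''|+|\tilde\omega_k''|+C\sigma_k$ at each interior $\tau_k$, and mass $CM$ at the two ends. By (12), $\nu(\mathbb R)\lesssim M\Lambda$.

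Finally, $b_k\xi_k\ge0$ for all $k\ge k_0$. At the sign change this gives $|\xi_{k_1}|\le t_{k_1}|p_{k_1}|$. Therefore

$$
G_{k_1}(\xi_{k_1})\le t_{k_1}|b_{k_1}|\,|p_{k_1}|\lesssim\rho_{k_1}^2,
$$

and $h_{k_1}\lesssim M^2\Lambda^2$. Proposition 4.2 and $S_{k_1}\le\rho_{k_1}^2$ now give (7). □

**4.3. Kicks.** We return to the backward scalar runs of Section 3. Suppose $m+1$ is a crossing. A *kick at $m$* consists of the two steps

$$
b_k=\operatorname{sgn}\xi_k+\psi\quad(k=m+1,\ m),\qquad\psi:=-\frac{p_{m+1}}{t_m+t_{m+1}} .
$$

It leaves $|p_{m-1}|\le t_m+t_{m+1}$. Since $|\xi_m|\le t_{m+1}|p_{m+1}|$ and $|p_m|\le|p_{m+1}|+t_{m+1}$, we get

$$
h_{m-1}\lesssim m|p_{m+1}|+m^2 .
\tag{13}
$$

In forward time a kick injects energy. A wall will supply the extra gradient $\psi$.

**4.4. Proof of the lower bound.** Put $M=N^{9/7}$.

*The coordinate $w$.* Start from the state $(0,0)$ at index $N$. Take free steps down to the largest crossing $m+1\le KN^{6/7}$, where $K$ is a large constant. Lemma 3.2 gives $m\sim KN^{6/7}$. Kick at $m$. By (13), $h_{m-1}\lesssim mN^{3/2}=o(m^3)$, so Lemma 3.3 with $n=m-1$ completes the run and provides $\Psi$.

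For $k\ge m$ we have $|w_k|\lesssim N^3/m^2\lesssim M/K^2$. Fix $K$ so that these points lie inside the region where $\Psi(w)=|w|$. Then for all $k$,

$$
|w_k|\lesssim M,\qquad|w_k-w_{k-1}|\lesssim\sqrt M,\qquad|\psi|\lesssim\sqrt M .
\tag{14}
$$

The middle bound comes from Lemma 2.2 for $k<m$, and from $w_k-w_{k-1}=(p_k-w_{k-1})/t_k$ for $k\ge m$.

*The coordinate $u$.* Let $j=\lfloor m/2\rfloor$, $Q=K'm\sqrt M$ and $\delta=Q/\tau_j$, where $K'$ is another large constant. Start at $u_{-1}=0$. Use the gradient $-\delta$ for $k\le j$, a gradient $\gamma$ for $k=m,m+1$, and $0$ otherwise.

By (4), $u_j\sim Q/2$, and $\tau_k(Q-u_k)$ is constant for $j\le k<m$. So $u_{m-1}\sim7Q/8$ and $s:=u_{m-1}-u_{m-2}\sim Q/(8t_m)$. Take $\gamma=5s/8$. Then (3) gives

$$
u_m-u_{m-1}\sim3s/8,\qquad u_{m+1}-u_m\sim-s/4 .
$$

For $k\ge m+1$ the product $\tau_k(u_k-Q')$ is constant, where $Q'=Q-\gamma(t_m+t_{m+1})\sim27Q/32$. Thus $u_k$ increases until $m$ and then decreases towards $Q'>u_j$. These formulas also give

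$$
u_i-u_k\gtrsim Q\min\{1,|k-i|/m\}\qquad\text{if }k\le i=m-1\ \text{ or }\ k\ge i=m+1 .
$$

*The wall.* By (14), $|w_i-w_k|\lesssim(Q/K')\min\{1,|k-i|/m\}$ and $|\psi|/\gamma\lesssim1/K'$. Put $\mathbf n=(1,\psi/\gamma)$. For large $K'$, the two largest values of $\langle\mathbf n,y_k\rangle$ occur at $m$ and $m+1$. The planar run therefore satisfies $g_k\in\partial F(y_k)$ for

$$
F(u,w)=\Psi(w)+\delta(u_j-u)_++\gamma\big(\langle\mathbf n,(u,w)\rangle-\sigma\big)_+ ,
$$

with $\sigma$ as in Section 2.4. Every gradient has norm at least $1$, because $\gamma\ge1$ and $|b_k|\ge1$ outside the kick. Also $F(y_0)+\frac12\|g_0\|^2\lesssim M+\delta Q\lesssim M$. Lemma 2.1(ii) finishes the proof. □

## 5. Dimension three and above

**Theorem 5.1.** *For $d\ge3$ and $N\ge1$ we have $c/N\le\Gamma_N(d)\le2/(N+1)$.*

*Proof of the upper bound.* This follows from $\sum_k\|g_k\|^2\le2M$ in Lemma 2.2. □

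*Proof of the lower bound.* We work in $\mathbb R^2\times\mathbb R$. The planar component will follow a convex polygon, with a wall at each corner.

*The last coordinate.* Fix a large constant $n_*$, and start from the state $(0,0)$ at $n=N$. While $n\ge n_*$, take free steps down to the largest crossing $m+1\le n/2$, kick at $m$, and replace $n$ by $m-1$. By Lemma 3.2 and (13), $m\ge n/3$ and $h_{m-1}\le(m-1)^3$, so the procedure can be repeated.

Once $n<n_*$, take free steps down to the state of index $1$. This determines $w_1$ and $w_0$. Put $b_k=\operatorname{sgn}w_k+\psi_0$ for $k=0,1$, with $\psi_0$ chosen so that $b_1=w_0-w_1$, and put $w_{-1}=w_0+b_0$. As $\beta_0=\beta_1=0$, this is a run.

Let the kicks be at $m_1<m_2<\cdots$, with sizes $\psi_j$. Then $n_*/3\le m_1\le n_*$ and $2m_j+2\le m_{j+1}\le4m_j$. Put $m_0=0$ and $\hat m_j=\max\{m_j,1\}$. *Stage $j$* consists of the indices from $m_j$ to $m_{j+1}-1$, or to $N$ for the last stage. With constants that may depend on $n_*$,

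$$
|w_k-w_{k-1}|\lesssim\sqrt{k+1},\qquad|\psi_j|\lesssim\sqrt{\hat m_j}.
\tag{15}
$$

*The planar component.* For a constant $K$ that is large in terms of $n_*$, set

$$
\theta_j=K^{-1}(\hat m_j/N)^{1/4},\qquad\delta_j=K^2N^{1/4}\hat m_j^{-3/4},\qquad\mathbf e_j=(1,\theta_j).
$$

For $j\ge1$ let $\Delta_j=\theta_j-\theta_{j-1}\asymp\theta_j$, $\bar\theta_j=\theta_j-\Delta_j/5$ and $\mathbf n_j=(\bar\theta_j,-1)$. Let $\mathbf n_0=-\mathbf e_0$ and $\gamma_0=1$.

In stage $j$ use the gradient $-\delta_j\mathbf e_j$, and add $\gamma_j\mathbf n_j$ at $k=m_j,m_j+1$. For $j\ge1$ choose $\gamma_j$ so that the planar velocity $\bar v_k$ is parallel to $\mathbf e_j$ at $k=m_j+1$. It then stays parallel to $\mathbf e_j$ for the rest of the stage. Let $s_k$ be the first coordinate of $\bar v_k$.

We examine the corner $m=m_j$, assuming inductively that all earlier velocities have positive coordinates. The last $m/4$ steps before $m$ give $s:=s_{m-1}\ge cm\delta_{j-1}$, with $c$ independent of $n_*$. Pair (3) with $(\theta_j,-1)$ over the two steps of the kick. This gives

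$$
(1+\beta_{m+1})(1+\theta_j\bar\theta_j)\gamma_j=\beta_m\beta_{m+1}s\Delta_j .
$$

Hence, up to relative errors $O(1/n_*+1/K)$,

$$
\gamma_j=\tfrac12s\Delta_j,\qquad s_m=s_{m+1}=s,\qquad\langle\mathbf n_j,\bar v_m\rangle=\tfrac3{10}s\Delta_j,\qquad\langle\mathbf n_j,\bar v_{m+1}\rangle=-\tfrac15s\Delta_j .
\tag{16}
$$

In particular the velocities keep positive coordinates, and the slope of $\bar v_m$ is close to the midpoint of $[\theta_{j-1},\theta_j]$.

The product of the $\beta_k$ over any stage $j\ge1$ is bounded below. Also $s_k$ is at most $2$ plus the sum of the drives $\delta$ used up to step $k$. Therefore

$$
s_k\asymp K^2N^{1/4}(k+1)^{1/4},\qquad\gamma_j\asymp K\sqrt{m_j}\quad(j\ge1).
$$

*The walls.* Let $j\ge1$. For $k<m_j$ the slope of $\bar v_k$ is at most $\bar\theta_j-\frac45\Delta_j$. For $k>m_j$ in stage $i$ it is at least $\bar\theta_j+\frac15\Delta_i$. Together with (16), this gives

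$$
\langle\mathbf n_j,\bar v_k\rangle\ge cK\sqrt{k+1}\quad(k\le m_j),\qquad\langle\mathbf n_j,\bar v_k\rangle\le-cK\sqrt{k+1}\quad(k>m_j),
$$

and $\langle\mathbf n_j,\bar v_{m_j}+\bar v_{m_j+1}\rangle\ge cK\sqrt{m_j}$.

Put $\hat{\mathbf n}_j=(\mathbf n_j,\psi_j/\gamma_j)\in\mathbb R^3$. By (15), the last coordinate cannot change any of these signs when $K$ is large. So $\langle\hat{\mathbf n}_j,y_k\rangle$ has its two largest values at $m_j$ and $m_j+1$. The same holds for $j=0$, since $\langle\hat{\mathbf n}_0,v_k\rangle\le-s_k+C\sqrt{k+1}<0$.

*The function.* Both planar coordinates increase with $k$, while $\delta_j$ and $\delta_j\theta_j=K\hat m_j^{-1/2}$ decrease with $j$. So two ramps produce the gradients $-\delta_j\mathbf e_j$. Let $F$ be the sum of $|w|$, these ramps, and the walls with normals $\hat{\mathbf n}_j$ and weights $\gamma_j$. Then $g_k\in\partial F(y_k)$ for every $k$.

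All gradients have norm at least $1$. This is seen in the first coordinate for $k=0,1$, in the second during the later kicks, and in the third otherwise. With $K$ now fixed,

$$
F(y_0)+\tfrac12\|g_0\|^2\lesssim N^{1/2}+\sum_{k\le N}N^{1/2}(k+1)^{-1/2}\lesssim N .
$$

Lemma 2.1(ii) gives $\Gamma_N(3)\gtrsim1/N$. □

## 6. Beyond the exponents: what is not settled

The planar bounds differ by the factor $(\log N)^{8/7}$. It comes from sums over dyadic scales in Section 4.2 and Appendix A. We expect that it can be removed, but have not proved this. The best constants are not determined in any dimension.

The hard functions depend on $N$, and nothing is claimed about the asymptotic rate on one fixed function. The upper bounds pass to the points $y_k$, since $\|\nabla f(y_k)\|\le\|\nabla f(x_k)\|$. The lower bounds are proved only for the query points.

## 7. Sources and prior work

**The distance condition.** The inverse cubic rate was observed numerically in [4] and proved in [3]. A Lyapunov proof is in [9], and exactness in growing dimension is in [2]. Inequality (6) is the argument behind the bound of [3], with an iterate in place of the minimiser. The question studied here was prompted by the discussion of rank in [1].

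**The function-gap condition.** Kim and Fessler [7] obtain order $N^{-2}$ with OGM-G, whose coefficients depend on the horizon. Vernimmen and Glineur [8] obtain that order for the best iterate of a different, horizon-independent method. They also show by one-dimensional examples that the *last* iterate of a nonadaptive horizon-independent linear-span method cannot have a worst-case rate $o(1/N)$. Theorem 3.1 shows that such examples cannot give the same barrier for the best iterate of FGM. Our results concern the method (1), not the oracle complexity of the problem class.

**Fixed dimension.** Beretta, Cesari, Colomboni and Paudice [10] show that fixing the dimension removes a logarithmic factor from the last-iterate rate of the subgradient method. Here the exponent itself changes.

**Techniques.** Moreau envelopes of polyhedral functions serve as hard instances in [2, 11]. Lemma 2.1 expresses the familiar link between FGM and accelerated proximal point iterations [13]. Adiabatic invariance of the action and the Poincaré–Cartan integral are classical [14]. The classical theory assumes smoothness and continuous time, so Appendix A proves the required version directly.

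## 8. Verification

The proofs use no numerical computation and have not been machine-checked. Beyond elementary analysis and convex geometry, they rely on the two standard facts quoted in the proof of Lemma 2.1. The upper bound on $W_N$ in Theorem 1.1 is cited from [3].

## Appendix A. The oscillator estimate

We use the notation of Proposition 4.2.

**A.1. Action and blocks.** For $h\ge0$ let $E_k(h)=\{(\xi,p):G_k(\xi)+p^2/2\le h\}$, and write $|E_k(h)|$ for its area. The set $\{G_k\le h\}$ is the interval $[-r_k^-(h),r_k^+(h)]$, where

$$
r_k^\pm(h)=\min_{\pm b_i>0}\big(h/|b_i|+q_i(\tau_k)\big).
$$

Since $G_k$ is convex, vanishes at $0$ and dominates $|\xi|$,

$$
\begin{gathered}
|E_k(h)|\asymp\sqrt h\,\big(r_k^+(h)+r_k^-(h)\big)\lesssim h^{3/2},\\
\theta^2|E_k(h)|\le|E_k(\theta h)|\le\theta^{1/2}|E_k(h)|\qquad(0\le\theta\le1).
\end{gathered}
\tag{17}
$$

The second line also holds for the *action* $I_k(h):=|E_k(h)|+t_kh$. Put $J_k=I_k(h_k)^{1/3}$.

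Fix a small constant $\delta$, then $\eta\ll\delta$, then $K\gg1/\eta$. For a starting index $m<T$ and a level $h>0$ define

$$
J=I_m(h)^{1/3},\qquad P=I_m(h)/h,\qquad A=I_m(h)/\sqrt h .
$$

Here $P$ and $A$ are the scales of the period and of the amplitude. Let $\lambda$ be the largest number in $(0,\tau_m]$ with

$$
\lambda\,\nu\big((\tau_m-\lambda,\tau_m+\lambda)\big)\le A .
$$

Call the level $h$ *admissible* if $\lambda\ge KP$.

**Lemma A.1.** *Let $h\ge h_m$ be admissible. Let $m<n\le T$ satisfy $\tau_{n-1}-\tau_m<\eta\lambda$, and put $\Theta=\sum_{m<k\le n}t_k^2$.*

(a) *We have $t_m\lesssim\sqrt h$, $P\lesssim J\lesssim\sqrt h$ and $J_n\le2J$.*

(b) *If $h_k>(1-\delta)h$ for $m<k<n$, then $\Theta\lesssim P^2$.*

(c) *If $h_n\le(1-\delta)h$, then $J_n^3\le(1-\delta/4)J^3$.*

(d) *If $h=h_m$, $\tau_n-\tau_m\ge\eta\lambda$, and $h_k>(1-\delta)h$ for $m<k\le n$, then*

$$
J_n^3\le J^3\big(1+O(P/\lambda)-c\,\Theta/P^2\big).
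$$

In this lemma and its proof, $c,C,\lesssim,\asymp$ do not depend on $\delta,\eta,K$. The constants in $O(\cdot)$ may depend on $\delta$ and $\eta$.

*Proof of (a)–(c).* Measure $\xi$ and $q_i$ in units of $A$, time in units of $P$, $p$ and $\nu$ in units of $\sqrt h$, and $b_i$ in units of $h/A$. The recursion keeps its form, and now $h=1$ and $|E_m(1)|+t_m=1$. Put $\kappa=1/\lambda\le1/K$, so that $\nu((\tau_m-\lambda,\tau_m+\lambda))\le\kappa$. Since $t_k/t_m=\sqrt{\tau_k/\tau_m}$ and $\lambda\le\tau_m$, we have $t_n\le2$. Hence $\tau_n-\tau_m\le2\eta\lambda$ and $t_n\le(1+2\eta)t_m$.

*The level sets move slowly.* For $s\in[\tau_m,\tau_n]$ and either one-sided derivative $q_i'(s)$,

$$
0\le q_i(s\pm\lambda/2)\le q_i(s)\pm\tfrac\lambda2q_i'(s)+\tfrac\lambda2\kappa .
$$

So $|q_i'|\le2\kappa(q_i+1)$. Between indices $j$ and $k$, each $q_i+1$, and hence each $r^\pm+1$, changes by a factor at most $e^{2\kappa|\tau_j-\tau_k|}$. Since $r_m^\pm(3)\lesssim1$,

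$$
|r_j^\pm(h')-r_k^\pm(h')|\le C\kappa|\tau_j-\tau_k|\le C\eta\qquad(0\le h'\le3,\ m\le j,k\le n).
\tag{18}
$$

*The energy stays bounded.* Put $e_k=-|b_k|(q_k(\tau_k)-q_k(\tau_{k-1}))/t_k$. As $G_k(\xi_k)\ge0$, we have $q_k(\tau_k)\le|\xi_k|$, so $|e_k|\le2\kappa|b_k|(1+|\xi_k|)$. Bounding $G_{k-1}(\xi_{k-1})$ from below by its piece $i=k$ gives

$$
h_k\le h_{k-1}+t_ke_k-\tfrac12t_k^2b_k^2+|\phi_k|(|p_{k-1}|+|\phi_k|).
\tag{19}
$$

If $h_{k-1}\le2$, then $|\xi_k|\lesssim1+t_k|b_k|$, and (19) gives $h_k\le3$. We claim that, as long as the energies are at most $3$,

$$
\sum_{j<i\le k}t_i|b_i|\lesssim1+\tau_k-\tau_j .
\tag{20}
$$

Each term is bounded because the momenta are. This proves (20) when $t_m\ge1/2$. Otherwise $|E_m(1)|\ge1/2$, so the interval $\{G_m\le1/4\}$ has length at least $c$. Let $\xi^\circ$ be its midpoint. By (18), every $G_i$ is at most $1/4$ on $[\xi^\circ-c,\xi^\circ+c]$. The subgradient inequality then yields

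$$
b_i(\xi_i-\xi^\circ)\ge c|b_i|+G_i(\xi_i)-\tfrac14 .
\tag{21}
$$

Substitute $t_ib_i=p_{i-1}-p_i+\phi_i$ and sum by parts. This gives $\sum_{j<i\le k}t_ib_i(\xi_i-\xi^\circ)\le C+\sum_{j<i\le k}t_ip_{i-1}p_i$, and (20) follows.

By induction, (19) and (20) give

$$
h_k+\tfrac12\sum_{m<i\le k}t_i^2b_i^2\le1+C\eta\qquad(m\le k\le n).
\tag{22}
$$

In the original units $t_m\le t_{m+1}|b_{m+1}|\lesssim\sqrt h$. So $I_m(h)\lesssim h^{3/2}$, which gives $P\lesssim J\lesssim\sqrt h$. In the new units, (18) gives $I_n(1)\le1+C\eta$. With (17) and (22) this proves (a) and (c).

*Steps dissipate energy.* Consider an index range of duration at least a large constant $C_1$, on which $h_i\ge1/2$. On it $\sum t_i|b_i|\ge1/10$. Indeed, otherwise $p$ varies by at most $1/5$. Its mean is also at most $1/5$ in modulus, because $\xi$ is bounded. Then $G_i(\xi_i)\ge1/4$ and $|b_i|\ge G_i(\xi_i)/|\xi_i|\ge c$ throughout, which is a contradiction for large $C_1$.

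Under the hypothesis of (b), cut $(m,n-1]$ into ranges of duration between $C_1$ and $C_1+2$, plus a shorter remainder. Each range has at most $C/t_m$ steps. By Cauchy–Schwarz, it satisfies $\sum t_i^2b_i^2\gtrsim t_m\gtrsim\sum t_i^2$. Thus

$$
\Theta\lesssim t_m+\sum_{m<k\le n}t_k^2b_k^2 ,
\tag{23}
$$

and (22) gives (b). □

**A.2. Proof of (d).** We keep the same units. Since $t_m\eta\lambda\le\Theta\lesssim1$, all steps have length $O(\kappa)$. In particular $\xi^\circ$ is defined.

*Removing the forcing.* Let $\chi$ be piecewise affine, with $\chi(\tau_m)=-\xi^\circ$ and slope $-\sum_{m<j\le k}\phi_j$ on step $k$. Add $\chi$ to $\xi$, its slope to $p$, and $\operatorname{sgn}(b_i)\chi$ to $q_i$. This translates the sets $E_k$, leaves $h_m=1$, and changes the other energies by at most $C\kappa$.

In the new variables $\phi_k=0$, $q_i''\le2\nu$ and $|e_k|\lesssim\kappa|b_k|$. Estimates (18)–(20) persist, and (21) holds with $\xi^\circ=0$. Define

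$$
d_k:=h_{k-1}-h_k+t_ke_k\ge\tfrac12t_k^2b_k^2,\qquad\mathcal D:=\sum_{m<k\le n}d_k\le2\delta,\qquad E:=E_m(1).
$$

By (17) and (23), it is enough to prove

$$
|E_n(h_n)|\le|E|-c\mathcal D+O(\kappa).
\tag{24}
$$

*The phase polygon.* Let $X(s)$, $H(s)$ and $\mathcal D(s)$ interpolate $(\xi_k,p_k)$, $h_k$ and $\sum_{m<i\le k}d_i$ affinely between the times $\tau_k$. On step $k$ put $b(s)=b_k$, $e(s)=e_k$, $d(s)=d_k$ and $\mathbf n(s)=(b_k,p_k)$.

On that step $\dot X=(p_k,-b_k)$ is orthogonal to $\mathbf n$. So edge $k$ lies on a supporting line of $E_k(h_k)$. By (21),

$$
\alpha(s):=\langle\mathbf n(s),X(s)\rangle=b_k\xi_k+p_k^2\asymp1+|b_k| .
$$

The convex body $E$ lies between discs of radii $c$ and $C$ about the origin. By (18) and $|h_k-1|\le2\delta$, we have $(1-C\delta)E\subset E_k(h_k)\subset(1+C\delta)E$. The polygon therefore stays in the shell between these two multiples of $E$. It winds clockwise with angular speed $\alpha/\|X\|^2\gtrsim1$.

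Let $s^+$ be the time one full turn after $s$. Put $\Pi=s^+-s$, and define $\mu$ by $X(s^+)=\mu X(s)$. Then $\Pi\asymp1$; the lower bound holds because $|\dot\xi|\lesssim1$. Also

$$
\alpha(s^+)\,ds^+=\mu^2\alpha(s)\,ds .
\tag{25}
$$

The area swept during the turn is $\mathcal A(s)=\frac12\int_s^{s^+}\alpha$.

*The period is nearly constant.* Let $\gamma=\delta^{1/4}$. Put $\zeta(p)=1/p$ for $|p|\ge\gamma$, and $\zeta(p)=p/\gamma^2$ otherwise. Along edge $k$ we have $|p-p_k|\le t_k|b_k|\le2\sqrt\delta$. A turn spends time at most $C\gamma$ in the strip $|p|\le\gamma$. Hence $\int\zeta(p)\,d\xi$ over a turn differs from $\Pi$ by at most $C\gamma$.

Close the turn by a radial segment, which has length at most $C\delta$, and apply Green's formula. The enclosed region differs from $E$ by area at most $C\delta$, and $|\zeta'|\le\gamma^{-2}$. So, with $\Pi_0=\iint_E\zeta'(p)$,

$$
|\Pi(s)-\Pi_0|\le C\delta^{1/4}.
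\tag{26}
$$

*Comparing consecutive turns.* For times $r,s$ at most one turn apart, we claim that

$$
H(r)\ge H(s)+e(s)(r-s)+\langle\mathbf n(s),X(r)-X(s)\rangle-\varepsilon(s),
\tag{27}
$$

where $\varepsilon(s)=d(s)+C|b(s)|\,\nu([s-C,s+C])$. For $r=\tau_j$ and $s=\tau_k$, bound $G_j$ from below by piece $k$, and use $q_k''\le2\nu$ and the convexity of $p^2/2$. Interpolation extends the inequality to all $r$. Moving $s$ along edge $k$ costs at most $d_k$, which proves the claim. By (20) and $t_k=O(\kappa)$, we have $\int\varepsilon=O(\kappa)$.

Put $\Sigma=\int_s^{s^+}e$ and $\varrho=\mathcal D(s^+)-\mathcal D(s)\ge0$. Then $|\Sigma|\lesssim\kappa$ and $H(s^+)-H(s)=\Sigma-\varrho$. Applying (27) in both directions gives

$$
\begin{aligned}
\mathcal L&:=\Sigma-\varrho-e(s)\Pi-(\mu-1)\alpha(s)\ge-\varepsilon(s),\\
\mathcal R&:=\varrho-\Sigma+e(s^+)\Pi+(1-1/\mu)\alpha(s^+)\ge-\varepsilon(s^+).
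\end{aligned}
$$

Since $\alpha\asymp1+|b|$, these imply $|\mu-1|\lesssim\kappa+\bar\varrho$, where $\bar\varrho$ is the sum of $d_k$ over the steps meeting $[s,s^+]$. By (20),

$$
\int(\mu-1)^2\alpha\,ds\lesssim\kappa^2\lambda+\mathcal D^2\lesssim\kappa+\delta\mathcal D .
\tag{28}
$$

Let $\mathcal B(s)=\int_s^{s^+}(2r-s-s^+)e(r)\,dr$, so that $|\mathcal B|\lesssim\kappa$. Direct differentiation and (25) give the two identities

$$
\mathcal R\,ds^++\mathcal L\,ds=\Pi^2\,d(\Sigma/\Pi)+\varrho\,d\Pi+(\mu-1)^2\alpha(s)\,ds,
\tag{29}
$$

$$
\mathcal R\,ds^+-\mathcal L\,ds=2\,d\mathcal A+d\mathcal B+\varrho\,(ds+ds^+).
\tag{30}
$$

The block contains at least $c\eta K\ge16$ turns, and each step meets at most two consecutive turns. So among the first eight turns we can choose $[s_0,s_0^+]$ with $\bar\varrho\le\mathcal D/4$. Choose $[s_1,s_1^+]$ among the last eight in the same way. The integrals below run over $s\in[s_0,s_1]$.

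The measure $d\Omega=(\mathcal R+\varepsilon(s^+))\,ds^++(\mathcal L+\varepsilon(s))\,ds$ is nonnegative. So $\int d\Omega\lesssim\int\Pi^{-2}d\Omega$. Divide (29) by $\Pi^2$ and integrate.

- The first term telescopes to $O(\kappa)$.
- The second equals $-\int\varrho\,d(\Pi^{-1}-\Pi_0^{-1})$. Here $\varrho\le\mathcal D$, and $\varrho$ has total variation at most $2\mathcal D$. Integration by parts and (26) bound the term by $C\delta^{1/4}\mathcal D$.
- The third is controlled by (28).

Thus $\int d\Omega\le O(\kappa)+C\delta^{1/4}\mathcal D$. The left side of (30) is at most $d\Omega+\varepsilon\,ds$. Moreover $\int\varrho\,ds\ge c(\mathcal D(s_1)-\mathcal D(s_0^+))$, because $\Pi\gtrsim1$. Therefore

$$
\mathcal A(s_1)\le\mathcal A(s_0)-c\big(\mathcal D(s_1)-\mathcal D(s_0^+)\big)+C\delta^{1/4}\mathcal D+O(\kappa).
\tag{31}
$$

*The two ends.* On $[s_0,s_0^+]$ we have $H\le1-\mathcal D(s_0)+C\kappa$. By (18) and convexity, this turn stays within distance $C\kappa$ of $E_m(1-\mathcal D(s_0)+C\kappa)$. So (17) gives

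$$
\mathcal A(s_0)\le|E|-c\mathcal D(s_0)+O(\kappa).
$$

Let $\mathcal D'$ be the sum of $d_k$ over the steps that come after all those meeting $[s_1,s_1^+]$. Each edge of that turn lies on a supporting line of a set $E_k(h_k)$ with $h_k\ge h_n+\mathcal D'-C\kappa$. By (18), the turn therefore surrounds $(1-C\kappa)E_n(h_n+\mathcal D'-C\kappa)$. So (17) gives

$$
\mathcal A(s_1)\ge|E_n(h_n)|+c\mathcal D'-O(\kappa).
$$

By the choice of the two turns, $\mathcal D(s_0)+(\mathcal D(s_1)-\mathcal D(s_0^+))+\mathcal D'\ge\mathcal D/2$. Combining the last two displays with (31) proves (24) for small $\delta$. □

**A.3. Proof of Proposition 4.2.** From now on $\delta,\eta,K$ are fixed and count as absolute constants. We cut $[k_1,T]$ into consecutive blocks $[m,n]$.

Given $m<T$, let $\bar h=C_2M\tau_m$. Choose $C_2$ so large that $\bar h\ge h_m$ and $\sqrt{\bar h}\ge K\nu(\mathbb R)$. At this level $P\lesssim\sqrt{\bar h}+t_m\lesssim\tau_m/\Lambda$, and $KP\,\nu(\mathbb R)\le A$. So $\bar h$ is admissible for large $M$.

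*Case 1: $h_m$ is positive and admissible.* Use the level $h=h_m$. End the block at the first $n$ with $h_n\le(1-\delta)h$, or $\tau_n-\tau_m\ge\eta\lambda$, or $n=T$.

*Case 2: otherwise.* Starting from $\bar h$, replace $h$ by $\max\{h/2,h_m\}$ as long as the result is admissible. This process stops, by (a) if $h_m=0$. It yields an admissible $h$ and an inadmissible $h'\in[h/2,h]$. By (17),

$$
\lambda(h)\le4\lambda(h')<4KP(h')\le8KP(h).
$$

End the block at the first $n$ with $\tau_n-\tau_m\ge\eta\lambda$ or $n=T$. In this case $J\lesssim\sqrt h=A/P\lesssim A/\lambda$ and $\Theta\le(\tau_n-\tau_m)^2\lesssim P^2\lesssim J^2$.

Call a block *long* if $\tau_n-\tau_m\ge\eta\lambda$. Lemma A.1, together with $JP\lesssim A$, shows that every block satisfies

$$
\Theta\lesssim J^2,\qquad J\le J_m+CA/\lambda,
\tag{32}
$$

and that every block except possibly the last satisfies

$$
J_n+c\,\Theta/J\le J_m+C\,(A/\lambda)\,\mathbf 1_{\text{long}} .
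\tag{33}
$$

It remains to add up the costs $A/\lambda$. If $\lambda<\tau_m$, maximality of $\lambda$ gives $A/\lambda\le\nu([\tau_m-\lambda,\tau_m+\lambda])$. If $\lambda=\tau_m$, then $A/\lambda\lesssim h/\tau_m\lesssim M$.

Consider the long blocks with $2^j\le\lambda<2^{j+1}$. Their starting times are at least $\eta2^j$ apart. So the intervals $[\tau_m-\lambda,\tau_m+\lambda]$ have bounded overlap, and only boundedly many of these blocks have $\lambda=\tau_m$. Their total cost is therefore $O(\nu(\mathbb R)+M)=O(M\Lambda)$. Since $1\le\lambda\le\tau_T$, only $O(\Lambda)$ values of $j$ occur. The total cost is $O(M\Lambda^2)$.

Finally $J_{k_1}^3\lesssim h_{k_1}^{3/2}+t_{k_1}h_{k_1}\lesssim M^3\Lambda^3$. Summing (33) and using (32), we find that $J\lesssim M\Lambda^2$ in every block and that $\sum\Theta/J\lesssim M\Lambda^2$. Hence $\sum\Theta\lesssim M^2\Lambda^4$. □
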